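# How to Approach Minimax Expected Kullback-Leibler Distance at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rules that guess a distribution on $m$ letters from a sample of size $n$. The cost of a rule is its worst-case expected Kullback-Leibler divergence. Braess, Forster, Sauer and Simon proved that the add-one rule costs exactly $\ln(1+(m-1)/(n+1))$, which is asymptotically twice the optimum. First, we show that an explicit rule costs exactly $\ln(1+(m-1)/(2n+1.5663\cdots))$ for all $m,n\ge2$. As an upper bound on the minimax cost, this expression is best possible in both constants. The proof also gives the exact cost of the rule of Braess and Sauer. Second, we derive an explicit lower bound that misses the minimax cost by at most $\exp(-(1-o(1))\rho/(e\ln\rho))$ whenever $\rho=m/n\to\infty$. Third, we show that this exponent is exact for $n\ln^2n\le m\le(e-\varepsilon)n^2\ln^2n$.

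## 1 Introduction

A word of length $n$ is drawn from an unknown distribution $x$ on $m$ letters, and a rule turns it into a guess $\widehat x$. The divergence $\mathrm D(x\|\widehat x)$ is the excess code length incurred when the next letter is encoded according to $\widehat x$. The cost of the rule is the expectation of this divergence, maximized over $x$. We are interested in the smallest possible cost and in rules that come close to it.

Braess, Forster, Sauer and Simon [2] showed that Laplace's add-one rule has cost exactly
$$\ln\Big(1+\frac{m-1}{n+1}\Big).\tag{1}$$
This is still the standard finite-sample guarantee; see Mourtada [7] for its history. They also gave a lower bound from the uniform prior, and they conjectured that some rule has cost $(1+o(1))(m-1)/(2n)$. The other results closest to ours are the following.

1. For fixed $m$, Krichevskiy [6] proved that every rule costs at least $(1-o(1))(m-1)/(2n)$, and that no add-$\beta$ rule attains this value.
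2. Braess and Sauer [3] attained it for fixed $m$. Their rule adds $1/2$ to the frequency $0$, adds $1$ to the frequency $1$, adds $3/4$ to all other frequencies, and normalizes.
3. Paninski [8] gave bounds that are tight to first order as $m/n$ tends to $0$ or to $\infty$. In the latter case the minimax cost is $(1+o(1))\ln(m/n)$.
4. Komaki [5] found the term of order $n^{-2}$ for fixed $m$, after removing a neighbourhood of the boundary of the simplex.
5. Shang [9] determined the expected divergence of add-$\beta$ rules at every $x$, up to constant factors.

Thus the exact formula (1) loses a factor of two, while the optimal constant has been reached only asymptotically. We obtain an exact formula with the optimal constant, valid for all $m$ and $n$.

**Structure of the paper:** Section 2 fixes the notation. Section 3 contains the main result, the exact cost of a family of rules that includes the one from [3]. In section 4 we turn to large alphabets and give a lower bound that is tight up to an exponentially small term. Section 5 determines the exponent of that term.

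## 2 Notations and Two Reformulations

Let $m\ge2$ and let $\mathcal X_m$ be the probability simplex in $\mathbb R^m$. A *rule* $Q$ maps the vector $k$ of letter frequencies in the sample to a point $Q(k)\in\mathcal X_m$. With $\mathrm D(x\|y)=\sum_ix_i\ln(x_i/y_i)$, we put
$$C^Q_{m,n}(x)=\mathbb E_x\,\mathrm D(x\|Q(k)),\qquad C^Q_{m,n}=\sup_xC^Q_{m,n}(x),\qquad C^*_{m,n}=\inf_QC^Q_{m,n}.$$
The *Bayes error* of a prior $\pi$ is $\inf_Q\int C^Q_{m,n}(x)\,d\pi(x)$. It is a lower bound on $C^*_{m,n}$, and it is attained by the posterior mean $Q^\pi$. The average for any other rule $Q$ exceeds it by the expectation of $\mathrm D(Q^\pi(k)\|Q(k))$ under $\pi$.

We write $H$ for the entropy, $h_j=\sum_{i=1}^j1/i$ for the harmonic numbers, and $N=n+1$. Throughout, $Z$ is binomial with parameters $n$ and $t$. Sums weighted by $x_i$ run over the positive coordinates.

**Replacing the logarithm by harmonic numbers:** From $h_j=\int_0^1(1-(1-u)^j)\,du/u$ we get $\mathbb Eh_Z=\int_0^t(1-(1-u)^n)\,du/u$. Hence
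$$\ln t=\mathbb Eh_Z-h_n-G_n(t),\qquad G_n(t)=\int_t^1\frac{(1-u)^n}{u}\,du.\tag{2}$$
This identity is familiar from entropy estimation; cf. [11]. For $t<1$, the substitution $1-u=(1-t)v$ gives
$$G_n(t)=(1-t)^n\,g_n\Big(\frac t{1-t}\Big),\qquad g_n(\omega)=\int_0^1\frac{v^n\,dv}{1-v+\omega}.\tag{3}$$

**Extracting a factor $t$:** We have $(1-t)\,\mathbb P(Z=j+1)=t\,\frac{n-j}{j+1}\,\mathbb P(Z=j)$. Therefore every sequence $(\ell_j)$ with $\ell_0=0$ satisfies
$$\mathbb E\ell_Z=t\;\mathbb E\Big[\ell_Z+\frac{n-Z}{Z+1}\,\ell_{Z+1}\Big].\tag{4}$$

## 3 The Cost Associated With a Modified Add-$b$ Rule

Let $r_*=5.5663\cdots$ be the only real root of $r^3=4(r+1)^2$, and let $b_*=r_*/2-2=0.78315\cdots$. For $3/4\le b\le b_*$, define
$$a_0=\tfrac12,\qquad a_1=2,\qquad a_j=j+b\ \ (j\ge2),\qquad Q^{(b)}_i(k)=\frac{a_{k_i}}{a_{k_1}+\dots+a_{k_m}}.$$
The choice $b=3/4$ is the rule of Braess and Sauer [3]. The idea of treating the frequencies $0$ and $1$ separately goes back to [2].

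**Theorem 1.** *For all $b\in[3/4,b_*]$, $m\ge2$ and $n\ge0$,*
$$C^{Q^{(b)}}_{m,n}=\ln\Big(1+\frac{m-1}{2a_n}\Big),$$
*and this value is attained at the corners of $\mathcal X_m$.*

In particular, the Braess–Sauer rule costs exactly $\ln(1+(m-1)/(2n+3/2))$ for $n\ge2$. The endpoint $b_*$ gives the best possible bound of the form (1), in the following sense.

**Theorem 2.** *For all $m\ge2$ and $n\ge1$,*
$$C^*_{m,n}\le\ln\Big(1+\frac{m-1}{2n+2b_*}\Big),$$
*with equality for $m=n=2$. If the bound holds for all these $m,n$ with $un+v$ in place of $2n+2b_*$, then $u\le2$, and $u=2$ forces $v\le2b_*$.*

*Proof.* The bound follows from Theorem 1, since $a_n\ge n+b$ for $n\ge1$. Krichevskiy's lower bound gives $u\le2$. It remains to prove equality for $m=n=2$.

By convexity we may assume that the rule is symmetric in the two letters. Then $Q(1,1)=(\frac12,\frac12)$ and $Q(2,0)=(\frac r{r+1},\frac1{r+1})$ for some $r\in[0,\infty]$. If $r\le r_*$, the expected divergence at a corner is at least $\ln(1+1/r_*)$. If $r\ge r_*$, the expected divergence at $(\frac12,\frac12)$ is
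$$\frac14\ln\frac{(r+1)^2}{4r}\ \ge\ \frac14\ln\frac{(r_*+1)^2}{4r_*}=\ln\Big(1+\frac1{r_*}\Big).\qquad\blacksquare$$

The corners are worst for all $n$ simultaneously, so Theorem 1 carries over to many-letter prediction. If $Q^{(b)}$ is applied successively to $l$ further letters, the chain rule shows that the worst total divergence is exactly
$$\sum_{j=n}^{n+l-1}\ln\Big(1+\frac{m-1}{2a_j}\Big).$$
The asymptotic use of the Braess–Sauer rule in this way is due to Fogel and Feder; see [1].

We now prepare the proof of Theorem 1. Put $S=\sum_ia_{k_i}$ and $T=a_n+(m-1)/2$. At a corner, the expected divergence is $\ln(T/a_n)$. So we have to show that
$$\Psi(x):=C^{Q^{(b)}}_{m,n}(x)-\ln\frac T{a_n}=\sum_ix_i\Big(\ln x_i+\mathbb E\ln\frac{a_n}{a_{k_i}}\Big)+\mathbb E\ln\frac ST\tag{5}$$
is never positive.

### 3.1 Proof of Theorem 1 for $n\le2$

For $n=0$ we have $\Psi=-H$.

For $n=1$ we have $\Psi(x)=-H(x)+I(x)\ln4$, where $I(x)=1-\sum_ix_i^2$. The inequality $H\ge I\ln4$ is known [4, 10], and we include a short proof. For $p=(1+u)/2$,
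$$\ln2-H(p,1-p)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le u^2\ln2,$$
which is the case $m=2$. For $x=(p,(1-p)x')$ we have $H(x)=H(p,1-p)+(1-p)H(x')$ and $I(x)=I(p,1-p)+(1-p)^2I(x')$. Induction on $m$ gives the claim.

For $n=2$, put $r=2a_2\le r_*$, $P_0=\sum_ix_i(1-x_i)^2$ and $P_1=\sum_ix_i^2(1-x_i)$. The two sample letters differ with probability $P_0+P_1$, and then $S/T\le8/(r+1)$. Otherwise $S=T$. Hence
$$\Psi(x)\le-H(x)+A_0P_0+A_1P_1,\qquad A_0=\ln\frac{8r}{r+1},\quad A_1=\ln\frac{r^2}{2(r+1)}.$$
Here $A_0<2$, and $A_0+A_1\le\ln16$ because $r^3\le4(r+1)^2$.

The function $g_2(\omega)=(1+\omega)^2\ln(1+1/\omega)-\omega-3/2$ is convex by (3). It therefore lies above its tangent at $1$, which is $\frac12+(\ln16-3)\omega$. Since $-\ln t=(1-t)+(1-t)^2/2+G_2(t)$, we obtain
$$-\ln t\ge2(1-t)^2+(\ln16-2)\,t(1-t).$$
Thus $H(x)\ge2P_0+(\ln16-2)P_1$, and so $\Psi(x)\le(A_0-2)(P_0-P_1)$. This is at most $0$, because $P_0-P_1$ is the probability that three independent letters are all different. $\blacksquare$

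### 3.2 Proof of Theorem 1 for $n\ge3$

We first split the last term of (5) into contributions of single letters. Put
$$c=b-\tfrac12,\qquad T_0=N+c,\qquad c_j=a_j-j-\tfrac12,\qquad\ell_j=\ln(1+c_j/T_0).$$
Thus $\ell_0=0$, and all $\ell_j$ with $j\ge2$ equal $\ell:=\ln(1+c/T_0)$. We have $S-T=\sum_ic_{k_i}-c\ge0$ and $T\ge T_0$. We claim that
$$\ln\frac ST\le\ln\Big(1+\frac{S-T}{T_0}\Big)\le\sum_i\ell_{k_i}-\ell.\tag{6}$$
If some $k_i\ge2$, its term cancels, and the second inequality is the subadditivity of $\ln(1+\cdot)$. Otherwise $S-T=n/2-c$, and $c\le(n-1)/4$ gives
$$\Big(1+\frac{n/2-c}{T_0}\Big)\Big(1+\frac c{T_0}\Big)\le1+\frac n{2T_0}+\frac{n(n-1)}{8T_0^2}\le\Big(1+\frac1{2T_0}\Big)^n.$$
This proves (6).

Insert (6), (4) and (2) into (5). We see that it suffices to prove
$$\mathbb E\sigma_Z\le G_n(t)\quad(0<t\le1),\qquad\text{where}\quad\sigma_j=h_j-h_n+\ln\frac{a_n}{a_j}+\ell_j-\ell+\frac{n-j}{j+1}\ell_{j+1}.\tag{7}$$
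For a real parameter $\theta$, let
$$U=\frac{8\theta}5-\frac{4N\theta^2}{9N+6},\qquad V=\frac{2N\theta^2}{3n}.$$
Inequality (7), and with it the theorem, follows at once from the next three lemmas.

**Lemma 1.** *For every $\theta$, we have $G_n(t)\ge U\,\mathbb P(Z=0)-V\,\mathbb P(Z=1)$.*

*Proof.* The case $t=1$ is trivial. Otherwise apply $1/y\ge2p-p^2y$ in (3), with $y=1-v+\omega$ and $p=\theta Nv^{N/4}$. Integration gives $g_n(\omega)\ge U-nV\omega$. Now multiply by $(1-t)^n$. $\blacksquare$

**Lemma 2.** *We have $\sigma_j\le0$ for $2\le j\le n$.*

*Proof.* We use the series estimate
$$\ln\frac{1+u}{1-u}\le2u+\frac{2u^3}{3(1-u^2)}\qquad(0\le u<1).\tag{8}$$
Let $3\le j\le n$ and $v=j+c$. Since $N\ell\le c$,
$$\sigma_j-\sigma_{j-1}=\frac1j-\ln\frac{v+1/2}{v-1/2}-\frac{N\ell}{j(j+1)}\ge\frac1v\Big(\frac{c(1-c)}{j(j+1)}-\frac1{12(v^2-1/4)}\Big).$$
The right-hand side is positive, because $c(1-c)\ge3/16$ and $v^2-1/4\ge j^2$. Finally, $\sigma_n=0$. $\blacksquare$

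**Lemma 3.** *For every $n\ge3$ there is a $\theta$ such that $\sigma_0\le U$ and $\sigma_1\le-V$.*

### 3.3 Proof of Lemma 3

Explicitly, $\ell_1=\ln\frac{n+b+1}{n+b+1/2}$, $\ell=\ln\frac{n+2b}{n+b+1/2}$, and
$$\sigma_0=\ln(2n+2b)-h_n+n\ell_1-\ell,\qquad\sigma_1=1-h_n+\ln\frac{n+b}2+\ell_1+\frac{n-3}2\,\ell.$$
Both $\ln(n+b)+\ell_1$ and $\ell$ increase with $b$, so $\sigma_1$ does too. In contrast,
$$\frac{\partial\sigma_0}{\partial b}=\frac{b/(n+b)+c/T_0}{n+2b}-\frac{n}{2T_0(T_0+\frac12)}\le\frac{1.07}{(n+0.75)(n+1.5)}-\frac{1.5}{(n+1.3)(n+1.8)}<0.$$
We may therefore evaluate $\sigma_0$ at $b=0.75$ and $\sigma_1$ at $b=0.7832$. For $n\le6$, these closed expressions give the following values.

| $n$ | $\theta$ | $\sigma_0\le$ | $U\ge$ | $-\sigma_1\ge$ | $V\le$ |
|---|---|---|---|---|---|
| 3 | 0.310 | 0.4581 | 0.4593 | 0.08549 | 0.08543 |
| 4 | 0.335 | 0.4854 | 0.4919 | 0.0948 | 0.0936 |
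| 5 | 0.350 | 0.5047 | 0.5110 | 0.1008 | 0.0980 |
| 6 | 0.360 | 0.5190 | 0.5234 | 0.1050 | 0.1008 |

Now let $n\ge7$ and $w=1/(n+3/2)\le2/17$. Recall that $h_n>\gamma+\ln(n+1/2)$, where $\gamma$ is Euler's constant. For $b=0.75$, this and (8) give
$$\sigma_0\le\ln2-\gamma+\frac{3w^2}{16(1-w)}+n\ln\frac{1+w/4}{1-w/4}\le0.616-0.75w+0.25w^2.$$
For $b=0.7832$, the inequality $\ln(v/u)\le(v-u)/\sqrt{uv}$, valid for $v\ge u>0$, gives $\ell_1\le w/2$ and $\ell\le c/(n+1.4)$. Hence
$$\sigma_1\le1-\gamma-\ln2+\frac{17}{15}cw+\frac w2+\frac c2-2.2\,cw\le-0.1287+0.2w.$$
Choose $\theta=0.439-0.58w$. Using $U\ge8\theta/5-4\theta^2/9$ and $n/N=(1-1.5w)/(1-0.5w)$, we find
$$U-\sigma_0\ge0.0007+0.048w-0.4w^2,$$
$$\tfrac32(1-1.5w)(-\sigma_1-V)\ge0.0003+0.016w-0.142w^2.$$
Both quadratics are concave, and both are positive at $w=0$ and at $w=2/17$. This proves Lemma 3 and completes the proof of Theorem 1. $\blacksquare$

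## 4 A Lower Bound for Large Alphabets

When $m$ is much larger than $n$, we replace the uniform prior of [2] by priors with small random supports. Such priors are a standard device for lower bounds. Our point is how accurate they are when the support size is chosen well.

Let $u_j$ denote a uniform distribution on $j$ letters. For $\tau\in[1,m]$, write $\tau=s+\lambda$ with $s=\lfloor\tau\rfloor$. The prior $\pi_\tau$ selects $j=s$ with probability $1-\lambda$ and $j=s+1$ with probability $\lambda$, and then selects $u_j$ with a uniformly random support. Write $(j)_d=j(j-1)\cdots(j-d+1)$. Under $\pi_\tau$, a word of length $\nu$ with $d$ distinct letters has probability $p_\nu(d)/(m)_d$, where
$$p_\nu(d)=(1-\lambda)\frac{(s)_d}{s^\nu}+\lambda\frac{(s+1)_d}{(s+1)^\nu}.$$
The Bayes error is therefore
$$B(\tau)=\mathcal H_{n+1}-\mathcal H_n-(1-\lambda)\ln s-\lambda\ln(s+1),\qquad\mathcal H_\nu=\sum_d{\nu\brace d}\,p_\nu(d)\ln\frac{(m)_d}{p_\nu(d)},$$
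where the braces are Stirling numbers of the second kind. Let $B_{m,n}=\max_\tau B(\tau)$ and $\rho=m/n$.

**Theorem 3.** *For every $\varepsilon>0$ there is a $\rho_0$ such that, for all $n\ge1$ and $m\ge\rho_0n$,*
$$B_{m,n}\le C^*_{m,n}\le B_{m,n}+\exp\Big(-(1-\varepsilon)\frac{\rho}{e\ln\rho}\Big).$$
*Moreover, $C^*_{m,n}=\ln\rho-\ln\ln\rho-1+o(1)$ as $\rho\to\infty$, uniformly in $n$.*

The proof is given in subsection 4.3. From now on, all asymptotic notation refers to $\rho\to\infty$ and is uniform in $n$. Define $L$ and $M$ by
$$Le^L=\rho,\qquad M=nL=me^{-L}.$$
Then $L=\ln\rho-\ln\ln\rho+o(1)$ and $e^{L-1}\sim\rho/(e\ln\rho)$.

Let $\tau\in[M/2,2M]$. The estimates below are uniform in $\tau$ as well. If the sample contains $d$ distinct letters, the Bayes rule $Q^\tau$ gives each of them the probability $q(d)=p_{n+1}(d)/p_n(d)\in[\frac1{s+1},\frac1s]$. Every other letter gets $(1-dq(d))/(m-d)$. With $\Lambda=\ln(m/s)=L+O(1)$, it follows that
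$$C^{Q^\tau}_{m,n}(x)=\ln s+\sum_ix_i\varphi(x_i)+R(x),\qquad\varphi(t)=\ln t+\Lambda(1-t)^n.\tag{9}$$
The remainder is
$$R(x)=\mathbb E_x\big[\alpha(d)+\mathbf 1\{Y\text{ is not in the sample}\}\,\beta(d)\big],$$
where $Y$ is a further letter drawn from $x$, and
$$\alpha(d)=-\ln(sq(d)),\qquad\beta(d)=\ln\frac{sq(d)(1-d/m)}{1-dq(d)}.$$

**Lemma 4.**

1. *$R$ and its derivatives in the directions $e_i-e_j$ are $O(1/L)$ on $\mathcal X_m$.*
2. *If $x_i+x_j\le4/M$, the second derivative of $R$ in the direction $e_i-e_j$ is $o(M)$.*
3. *There is a polynomial $P$ with $P(1/j)=R(u_j)$ for $M/2\le j\le2M$, and $P''=o(M^2)$ on $[1/(2M),2/M]$.*

Put $\varphi_*=\Lambda-1-\ln M$. Uniformly for $0<z=Mt\le10$, we have
$$\varphi(t)=\varphi_*+1+\ln z-z+o(1),\quad\frac{\varphi'(t)}M=\frac1z-1+o(1),\quad\frac{\varphi''(t)}{M^2}=-\frac1{z^2}+o(1).\tag{10}$$
So $\varphi$ has a local maximum near $1/M$, and we cut $\varphi$ off just beyond it. Fix $z_0\in(1,2]$, let $\kappa=z_0-1-\ln z_0\in(0,\frac13)$, and define
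$$F_\tau(x)=\ln s+\sum_ix_i\,\varphi\big(\min\{x_i,z_0/M\}\big)+R(x).$$
Implied constants may depend on $z_0$.

**Lemma 5.** *For large $\rho$ there is a $\tau\sim M$ such that $F_\tau$ is maximal at every point of the support of $\pi_\tau$. For this $\tau$, we have $\max F_\tau=B(\tau)=L-1+o(1)$.*

### 4.1 Proof of Lemma 4

Let $\Delta$ be the forward difference in $d$, where $0\le d\le n$. When $d$ increases by one, the posterior odds of $s+1$ against $s$ are multiplied by $(s+1-d)/(s-d)=1+O(1/M)$. Since $q$ is the posterior mean of $1/j$, this gives $\Delta q=O(M^{-3})$. Together with $dq(d)=O(1/L)$, we obtain
$$\alpha,\beta=O(1/L),\qquad\Delta\alpha,\Delta\beta=O(1/M),\qquad\Delta^2\alpha,\Delta^2\beta=O(1/M^2).\tag{11}$$

The derivative of $R$ in the direction $e_i-e_j$ is a sum over the $n+1$ letter positions. Each term is the expected change of the integrand when that position holds $i$ instead of $j$. The position of $Y$ contributes $O(1/L)$. At a sample position, $d$ changes by at most one. The indicator changes only if $Y\in\{i,j\}$ and $Y$ is absent from the other sample positions, which has probability at most $2/n$. So each sample position contributes $O(1/M)$, and part 1 follows.

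The second derivative is a sum of mixed differences over ordered pairs of positions. The $2n$ pairs involving $Y$ contribute $O(1/L)$ each. The others contribute $O(1/M)$ each, since $\mathbb P(Y\in\{i,j\})\le4/M$. The total is $O(n/L)=o(M)$, which is part 2.

Under $u_j$, the number of distinct letters is a Markov chain. With $t=1/j$, its transition operator is $A_t\chi(d)=\chi(d+1)-td\,\Delta\chi(d)$. We take
$$P(t)=(A_t^n\chi_t)(0),\qquad\chi_t(d)=\alpha(d)+(1-td)\beta(d).$$
For $r=0,1,2$, one checks that
$$\Delta^rA_t\chi(d)=(1-t(d+r))\,\Delta^r\chi(d+1)+td\,\Delta^r\chi(d).$$
Thus $A_t$ does not increase the maximum norms $\|\Delta^r\chi\|$. Its derivative $A'=-d\Delta$ with respect to $t$ satisfies
$$\|A'\chi\|\le n\|\Delta\chi\|,\qquad\|\Delta A'\chi\|\le\|\Delta\chi\|+n\|\Delta^2\chi\|.$$
By the product rule and (11), $P''$ consists of $n(n-1)$ terms with two factors $A'$, each $O(1/L)$, and $2n$ terms with one factor $A'$ and with $\partial_t\chi_t$ in place of $\chi_t$, each $O(n/L)$. Hence $P''=O(n^2/L)=o(M^2)$. $\blacksquare$

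### 4.2 Proof of Lemma 5

We first show that, for every $\tau\in[M/2,2M]$, each maximizer $x$ of $F_\tau$ is some $u_j$ with $j\sim M$. Reductions of this kind are known for sums of one-letter functions [4, 10]. Lemma 4 lets us handle the additional term $R$.

Compare $x$ with $u_{\lceil M\rceil}$. By (10) and Lemma 4, we get $F_\tau(x)=\ln s+\varphi_*+o(1)=L-1+o(1)$. Moreover some coordinate, say $x_1$, satisfies $Mx_1=1+o(1)$. For $f(t)=t\varphi(t)$, (10) gives
$$f'(t)=\varphi_*+2+\ln z-2z+o(1),\qquad f''(t)=M\big(1/z-2+o(1)\big).$$
If $Mx_i\ge z_0$, the $i$-th summand of $F_\tau$ has left derivative at most $\varphi_*-\kappa+o(1)$. Moving mass from $i$ to $1$ would then increase $F_\tau$. So every $z_i=Mx_i$ is below $z_0$.

Stationarity now gives $2+\ln z_i-2z_i=o(1)$ for all positive coordinates. The equation $2+\ln z=2z$ has two roots, namely $1$ and a root below $1/4$. If $z_i$ were near the smaller root, the second derivative of $F_\tau$ in the direction $e_i-e_1$ would be at least $(1-o(1))M$, which is impossible at a maximum. Hence all positive coordinates are $(1+o(1))/M$.

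If two of them differed, $F_\tau$ would be strictly concave on the segment from $x$ to the maximizer obtained by exchanging them. The midpoint would then have a larger value. Thus $x=u_j$ with $j\sim M$.

We now choose $\tau$. By (10) and part 3 of Lemma 4, the values $F_\tau(u_j)$ for $M/z_0\le j\le2M$ are those of a strictly concave function of $1/j$. Put $\delta(\tau,j)=F_\tau(u_{j+1})-F_\tau(u_j)$. This is continuous in $\tau$. By the first part of the proof, it is positive for $j$ at the lower end of the range and negative for $j$ at the upper end.

Let $j$ be the least integer in the range with $\delta(j,j)\le0$. If $\delta(j,j-1)\ge0$, take $\tau=j$. Otherwise $\delta(j-1,j-1)>0>\delta(j,j-1)$, and we take $\tau\in(j-1,j)$ with $\delta(\tau,j-1)=0$. In both cases, concavity shows that the support of $\pi_\tau$ consists of maximizers, so $\tau\sim M$. On this support $F_\tau$ coincides with (9), and averaging gives $\max F_\tau=B(\tau)$. $\blacksquare$

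### 4.3 Proof of Theorem 3

Take $\tau$ from Lemma 5 and put $t_*=e^{L-1}/M$, so that $\varphi_*=\ln t_*+o(1)$. The rule $Q^\tau$ is too costly for letters whose probability exceeds $t_*$. We repair this by giving extra weight to very frequent letters. Let
$$K=\lceil e^{-3\kappa}nt_*\rceil,\qquad\eta(j)=\frac jn\mathbf 1\{j\ge K\},\qquad Q'_i(k)=\frac{Q^\tau_i(k)+\eta(k_i)}{1+\sum_l\eta(k_l)}.$$
Note that $KL\sim e^{L-1-3\kappa}$. Since $Q^\tau_i\le1/s$ for observed letters,
$$C^{Q'}_{m,n}(x)\le C^{Q^\tau}_{m,n}(x)+\sum_ix_i\psi(x_i),\qquad\psi(t)=\mathbb E\Big[\frac{\eta(Z)}t-\ln(1+s\eta(Z))\Big].$$
We claim that, for large $\rho$ and all $t\in(0,1]$,
$$\varphi(t)+\psi(t)\le\varphi(\min\{t,z_0/M\})+\delta_0,\qquad\delta_0=\Big(\frac{10e}{L(K-1)}\Big)^{K-1}.\tag{12}$$

Let $Z'$ be binomial with parameters $n-1$ and $t$. For every $a$,
$$\mathbb E\Big[\frac Z{nt}\mathbf 1\{Z\ge a\}\Big]=\mathbb P(Z'+1\ge a).$$
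Since $\ln(1+sK/n)\ge L/2$, only values $Z\ge\max\{K,ntL/2\}$ contribute positively to $\psi$. Markov's inequality then gives $\psi\le1/K+2/L=o(1)$ everywhere. Recall also that $\varphi(z_0/M)=\varphi_*-\kappa+o(1)$. We check (12) in four ranges of $z=Mt$.

1. Let $z\le10$. Then $\psi(t)\le\mathbb P(Z'\ge K-1)\le(nt)^{K-1}/(K-1)!\le\delta_0$. By (10), $\varphi$ decreases for $z_0\le z\le10$.
2. Let $10<z\le L^2$. Then $\varphi(t)-\varphi_*\le1+\ln z-\Lambda(1-e^{-z/L})\le1+\ln z-\frac12\min\{z,L\}\le-1$.
3. Let $z>L^2$ and $t\le e^{-2\kappa}t_*$. Then $\varphi(t)\le\ln t+\Lambda e^{-L}\le\varphi_*-2\kappa+o(1)$.
4. Let $t>e^{-2\kappa}t_*$. Again $\varphi(t)\le\ln t+o(1)$. By Chebyshev's inequality, $Z\ge e^{-\kappa}nt$ with probability $1-O(1/(nt))$, and then $Z\ge K$. As $\ln(st)=o(nt)$, we get $\psi(t)\le-\ln(st)+O(1)$. So $\varphi(t)+\psi(t)\le-\ln s+O(1)=\varphi_*-L+O(1)$.

This proves (12). Consequently, for all $x$,
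$$C^{Q'}_{m,n}(x)\le F_\tau(x)+\delta_0\le B(\tau)+\delta_0,\qquad\ln\delta_0=-(e^{-3\kappa}+o(1))\,e^{L-1}.\tag{13}$$
We can make $\kappa$ arbitrarily small, and $B(\tau)=L-1+o(1)$. Theorem 3 follows. $\blacksquare$

## 5 Is the Lower Bound Attained?

The repair in subsection 4.3 cannot be avoided, and its price has the right exponent.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is an $n_0$ such that, for $n\ge n_0$ and $n\ln^2n\le m\le(e-\varepsilon)n^2\ln^2n$,*
$$C^*_{m,n}\ge B_{m,n}+\exp\Big(-(1+\varepsilon)\frac{\rho}{e\ln\rho}\Big).$$

*Proof.* For $L>1$, the quantity $t_*=e^{L-1}/(nL)$ increases with $m$. At $m=c\,n^2\ln^2n$ it tends to $c/e$. So for every sufficiently small $\kappa$, we have $e^{2\kappa}t_*<1$ when $n$ is large. The assumption $\rho\ge\ln^2n$ gives $\ln m=o(e^L/L)$.

Take $\tau$ from Lemma 5. We first check that $B(\tau)=B_{m,n}$. If $\lfloor\tau'\rfloor\ge M/z_0$, the expected divergence of $Q^\tau$ on the support of $\pi_{\tau'}$ equals $F_\tau\le B(\tau)$. For all other $\tau'$, (13) bounds that of $Q'$ on this support by $L-1-\kappa+o(1)<B(\tau)$. In both cases $B(\tau')\le B(\tau)$.

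Next we find a point at which $Q^\tau$ is too costly. Let $\mu=\lceil e^\kappa st_*\rceil\sim e^{L-1+\kappa}$. Obtain $x$ from $u_s$ by merging $\mu$ letters into one heavy letter of probability $t=\mu/s$. Merging changes $d$ by at most the frequency of the heavy letter. It changes the indicator in $R$ only if $Y$ is that letter. So (11) gives $R(x)-R(u_s)=O(t/L)$. We also have $\varphi(t)\ge\ln t=\varphi_*+\kappa+o(1)$ and $\varphi(1/s)=\varphi_*+o(1)$. By (9),
$$C^{Q^\tau}_{m,n}(x)\ge B_{m,n}+\kappa t/2.$$

Now let $Q$ be any rule of finite cost $B_{m,n}+\xi$. For a sample word $W$, put $D(W)=\mathrm D(Q^\tau\|Q)$, with both rules evaluated at $W$. Under $\pi_\tau$, the expectation of $D(W)$ is at most $\xi$.

Permute the coordinates of $x$ at random, draw $W$ and $Y$ from the result, and let $Z$ be the frequency of the heavy letter. Then
$$\frac{\kappa t}2\le\xi+\mathbb E\ln\frac{Q_Y}{Q^\tau_Y}\le\xi+\mathbb E\min\Big\{\ln(2m),\ 2m\sqrt{D(W)}\Big\}.\tag{14}$$
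The last step uses Pinsker's inequality and the bound $Q^\tau_i\ge1/(2m)$.

Let $K'=e^\kappa nt$. Since $nt$ has order $e^L/L$, Chernoff's bound gives $\mathbb P(Z>K')\le m^{-2}$ for large $n$. Consider a word $w$ with $d$ distinct letters. Either the heavy letter is absent from $w$, or it is one of these $d$ letters. Therefore
$$\mathbb P(W=w,\ Z\le K')\le\frac{(s)_d+d\,(s)_{d-1}\,\mu^{K'}}{(m)_d\,s^n}\le4\mu^{K'}\,\frac{p_n(d)}{(m)_d}.$$
The last fraction is the probability of $w$ under $\pi_\tau$. By the Cauchy–Schwarz inequality, (14) implies
$$\frac{\kappa t}2\le\xi+\frac{\ln(2m)}{m^2}+4m\sqrt{\mu^{K'}\xi}.$$
Since $t\ge1/m$, we conclude that
$$\xi\ge m^{-O(1)}\mu^{-K'}=\exp\big(-(e^{2\kappa}+o(1))\,e^{L-1}\big).$$
Choosing $\kappa$ small completes the proof. $\blacksquare$

**The range of $m$:** The constant $e$ in the upper limit on $m$ cannot be increased. If $m\ge(e+\varepsilon)n^2\ln^2n$, $\kappa$ is small and $\rho$ is large, then $K>n$ in subsection 4.3. In that case $\psi=0$, so (12) holds with $\delta_0=0$ and the gap vanishes. We have not proved a counterpart of Theorem 4 for $m<n\ln^2n$, and we have not computed $\rho_0$ or $n_0$.
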